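# The Shortest Test of a Causal Model with Hidden Variables Is Uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal graph is tested by checking a list of conditional independence relations (CIs) that together imply all the CIs it encodes. For graphs with hidden variables and arbitrary distributions, Jeong, Ejaz, Tian and Bareinboim produce such a list, the c-component local Markov property (C-LMP), in polynomial delay. In this paper, we show that there are limits to shortening their list that no amount of computation can overcome. First, it is undecidable whether a given CI of C-LMP follows from the others. Second, every algorithm that always returns a sufficient list returns $\Omega(n)$ CIs on some family of $n$-node graphs for which $O(\sqrt n)$ suffice. In particular, the number of tests a causal graph needs is uncomputable. Both results hold for finite-valued variables as well as for arbitrary ones. They follow from an encoding of the word problem for finite groups in the marginal independencies of a single bidirected graph.

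## 1 Introduction

A causal graph can encode exponentially many CIs, and each one that is tested costs time and statistical power. Model testing therefore relies on a *basis*: a subset of the encoded CIs that implies the rest. Without hidden variables, one CI per node is enough.

With hidden variables, the standard basis is the ordered local Markov property (Richardson 2003). Jeong et al. (2025) recast it as C-LMP and show that it has $O(n2^s)$ members, where $s$ is the size of the largest c-component. Their algorithm ListCI enumerates it in polynomial delay, with no assumption on the distribution.

This basis often contains redundant CIs, and rules are known that remove some of them (Kang and Tian 2009; Hu and Evans 2022). This raises the question: *given unlimited time, can we remove every redundant test, or at least come close to a shortest basis?* Implication between unrestricted CIs is undecidable (Li 2022; Kühne and Yashfe 2022). Here, however, every premise and every conclusion is a d-separation of one known graph, and one might expect this structure to make the problem tractable.

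**Summary of contributions.** We answer both parts of the question in the negative.

1. We show that no algorithm decides whether a given CI can be deleted from C-LMP (Thm. 2). Jeong et al. (App. D.2) also raise the problem of choosing orderings whose semi-Markov factorisations capture all the CIs of a graph. We show that no algorithm recognises such sets of orderings (Cor. 1).
2. We show that every algorithm for constructing a basis, from any d-separations whatsoever, misses the optimum by a factor $\Omega(\sqrt n)$ on some infinite family of graphs (Thm. 3). On that family it improves on ListCI by at most a constant factor.
3. As the main step, we show that it is undecidable whether given sets of nodes in a bidirected graph can all determine the same non-constant random variable (Thm. 1).

Previous work is discussed in Appendix A, and all proofs are in Appendix B.

## 2 Preliminaries

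**Notation.** Let $[r]=\{1,\dots,r\}$. Variables take values in standard Borel spaces. A distribution is *finite* if each variable has finitely many values. Equalities between random variables, and the phrases "function of" and "constant", are meant almost surely. We write $L^2(A)$ for the real square-integrable functions of $A$.

**Causal graphs.** A causal graph $\mathcal G$ on $V$ has directed and bidirected edges and no directed cycle. The sets $Pa(C)$, $An(C)$ and $De(C)$ of parents, ancestors and descendants include $C$ itself. $Sp(C)$ is the set of nodes with a bidirected edge to a node of $C$. A set $S$ is *ancestral* if $An(S)=S$. A *c-component* is a connected component under the bidirected edges. Two disjoint sets are *unlinked* if no edge joins them.

**d-separation.** A path is active given $Z$ if its colliders lie in $An(Z)$ and its other interior nodes lie outside $Z$. We write $A\perp_d B\mid Z$ if no active path joins $A$ to $B$. A distribution is *Markov* for $\mathcal G$ if it satisfies $A\perp B\mid Z$ whenever $A\perp_d B\mid Z$.

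**Definition 1 (C-LMP; Jeong et al. 2025).** Fix a topological ordering, and let $V^{\le X}$ consist of $X$ and its predecessors. An *ancestral c-component* (AC) relative to $X$ is the c-component $C$ of $X$ in the subgraph induced by some ancestral set $S$ with $X\in S\subseteq V^{\le X}$. For each such $X$ and $C$, C-LMP contains the CI
$$X\perp S^+\setminus Pa(C)\mid Pa(C)\setminus\{X\},\qquad S^+=V^{\le X}\setminus De\big(Sp(C)\setminus Pa(C)\big).$$
The CIs obtained from $S=V^{\le X}$ are the *factorisation CIs* of the ordering.

**Definition 2 (Basis).** A set of d-separations of $\mathcal G$ is a *basis* if every distribution satisfying the corresponding CIs is Markov for $\mathcal G$. It is a *basis for finite distributions* if this holds for every finite distribution. The minimum sizes are denoted $\beta(\mathcal G)$ and $\beta_{\rm fin}(\mathcal G)$.

C-LMP is a basis (Jeong et al. 2025, Thm. 1), so $\beta_{\rm fin}\le\beta=O(n2^s)$.

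## 3 Redundant CIs and Shared Secrets

In Sec. 3.1, we relate the redundancy of one CI of C-LMP to a question about bidirected graphs. In Sec. 3.2, we state that this question is undecidable.

### 3.1 When Can a Test Be Skipped?

**Definition 3 (Shared Secret).** A *pattern* is a bidirected graph $H$ on a set $W$, together with subsets $K_1,\dots,K_r\subseteq W$. It *admits a secret* if, in some distribution that is Markov for $H$, a non-constant real variable $F$ is a function of $K_i$ for every $i$. It *admits a finite secret* if the distribution can be chosen finite.

From a pattern we build a causal graph $\mathcal G^1$. Add to $H$ a bidirected clique on $D=\{X_0,\dots,X_r\}$. Give $X_i$ the parents $K_i$ for $i\ge1$, and give $X_0$ none. Under the ordering $W,X_1,\dots,X_r,X_0$, the AC $\{X_0\}$ contributes the CI $X_0\perp W$.

**Example 1.** Let $W=\{W_1,W_2\}$ and $K_i=\{W_i\}$. The other CIs of C-LMP force $P(X_0\mid W)$ to be a function of $W_1$, and also of $W_2$. If $H$ has no edge, this function is constant, and $X_0\perp W$ can be skipped. If $W_1\leftrightarrow W_2$, it cannot: let $W_1=W_2=X_0$ be one coin and let $X_1,X_2$ be constant. ∎

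**Example 2.** Let $H$ be a 6-cycle, and let $K_1,K_2,K_3$ be three disjoint edges. No clique meets all three sets, so a single coin cannot be copied into all of them. A secret exists nonetheless. Take independent fair bits $F,R_1,R_2,R_3$ and put $(R_i,R_i\oplus F)$ on $K_i$. Each linear dependency among the six bits has a connected support $K_i\cup K_j$, so unlinked sets are independent. ∎

Let $\mathcal O$ be the set of orderings of $\mathcal G^1$ that list $W$ first and do not list $X_0$ next.

**Proposition 1 (Redundancy and Secrets).** Let $\mathcal L$ be C-LMP for $\mathcal G^1$ with $X_0\perp W$ deleted. Let $\mathcal L'$ consist of the factorisation CIs of all orderings in $\mathcal O$. If the pattern admits no secret, both are bases. If it admits a finite secret, neither is a basis for finite distributions.

### 3.2 Undecidability

A word in a group *survives* if it is non-trivial in some finite quotient. Otherwise it *dies*. We fix a finitely presented group $\Gamma_0$ whose dying words are not recursively enumerable (Fact 3 in Appendix A).

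**Theorem 1 (Undecidability of Shared Secrets).** From a word $z$ of $\Gamma_0$ one can compute a pattern that admits a finite secret if $z$ survives, and admits no secret if $z$ dies.

Sec. 5 gives the construction. Combined with Prop. 1, the theorem immediately yields the next two results, for either notion of basis.

**Theorem 2 (Undecidability of Pruning C-LMP).** No algorithm decides, given a causal graph, an ordering and one CI of C-LMP, whether the remaining CIs of C-LMP form a basis.

**Corollary 1 (Undecidability of Choosing Orderings).** No algorithm decides, given a causal graph and a set of topological orderings, whether their factorisation CIs form a basis.

## 4 The Length of a Shortest Basis

Thm. 2 concerns one test. It leaves open that an algorithm could lose very little by keeping doubtful tests, or by merging many of them into one CI between large sets. To exclude this, we arrange many copies of a pattern so that their doubtful tests cannot be merged, while all their other tests can.

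Let $q>r$ be prime. Call a line of the plane $\mathbb Z_q^2$ *special* if its slope lies in $[r]$. For each point $p$, the graph $\mathcal G_q$ contains a copy of $H$ on $W^p$, with subsets $K_i^p$, and a bidirected clique on $D^p=\{X_0^p,\dots,X_r^p\}$. Its directed edges are as follows.

- For $i\ge1$, the parents of $X_i^p$ are the nodes of $K_i^{p'}$, over all points $p'$.
- $X_0^p$ has no parent in $W^p$. For $p'\ne p$, its parent set in $W^{p'}$ is $K_i^{p'}$ if the line through $p,p'$ has slope $i\in[r]$. It is all of $W^{p'}$ if that line is not special.

Thus $\mathcal G_q$ has $n=q^2(|W|+r+1)$ nodes, and its c-components have size at most $\max(|W|,r+1)$.

**Proposition 2 (A Quadratic Gap).** Fix a pattern. If it admits no secret, then $\beta(\mathcal G_q)=O(q)$. If it admits a finite secret, then $\beta_{\rm fin}(\mathcal G_q)\ge q^2/2$.

**Theorem 3 (No Algorithm Finds a Nearly Shortest Basis).** Let $\ell$ be any computable function on causal graphs with $\ell\ge\beta_{\rm fin}$. For instance, $\ell$ may be the output length of an algorithm that always returns a basis. There is an infinite family of causal graphs, with c-components of bounded size, on which
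$$\ell(\mathcal G)=\Omega(n)\qquad\text{and}\qquad\beta(\mathcal G)=O(\sqrt n).$$
The family and the constants depend on $\ell$. In particular, neither $\beta$ nor $\beta_{\rm fin}$ is computable.

One such $\ell$ is the least number of d-separations from which all the others follow by the semi-graphoid axioms. So every basis justified by those axioms can be $\Omega(\sqrt n)$ times longer than necessary.

## 5 Encoding a Group in a Bidirected Graph

Two obstacles stand in the way of Thm. 1. A graph cannot require one variable to be a function of others, so every such relation must be extracted from the secret. Also, a graph cannot impose independencies separately: if it imposes $X\perp A$ and $X\perp B$, it imposes $X\perp A\cup B$. Sec. 5.1 identifies a class of constraints that a graph can nevertheless express, and Sec. 5.2 encodes a group with them.

### 5.1 Systems of Independence Constraints

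**Definition 4 (System).** A *system* is a finite set of *slots*, partitioned into *contexts* of size at least two, with a list of *constraints* $A\perp B$ between disjoint non-empty sets of slots. A *solution* assigns a random variable to each slot so that

1. the variables in each context are mutually independent;
2. some non-constant square-integrable $F$ is a function of each context;
3. every constraint holds.

We use the same name for a slot and its variable, and write $K(\sigma)$ for the context of $\sigma$.

**Definition 5 (Safe and Good).** A constraint $A\perp B$ is *safe* in a solution if
$$\sigma\perp B\cup\big(K(\sigma)\setminus\{\sigma\}\big)\quad\text{for every }\sigma\in A,$$
and likewise with $A$ and $B$ exchanged. A finite solution is *safe* if all constraints are safe. It is *good* if every variable is uniform on its support and all constraints with more than two slots are safe.

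**Lemma 1 (From Systems to Patterns).** From a system one can compute a pattern with the following properties. If the system has a safe solution, the pattern admits a finite secret. If the pattern admits a secret, the system has a solution.

**Lemma 2 (Making Pairwise Constraints Safe).** From a system $\Sigma$ one can compute a system $\Sigma'$ with the following properties. If $\Sigma$ has a good solution, $\Sigma'$ has a safe one. If $\Sigma'$ has a solution, so does $\Sigma$.

### 5.2 The System of a Word

Given $z$, let $\Gamma$ be the free product of $\Gamma_0$ with the free group on $\theta,\theta'$, and put
$$v=z\theta z^{-1}\theta^{-1},\qquad w=v\,\theta'v\theta'^{-1}.$$

**Lemma 3 (Prescribing the Image of $w$).** If $z$ dies, then $w$ dies in $\Gamma$. If $z$ survives, there is a constant $c$ with the following property. Let $h$ be a permutation of a finite set, with $h^2=1$, that moves a multiple of four points and fixes at least $c$ points. Then some action of $\Gamma$ on that set sends $w$ to $h$.

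Add generators for the identity, for inverses, and for the prefixes of $w$ and of the relators. This gives a finite presentation of $\Gamma$ whose generators include $1$ and $w$, and whose relations all have the form $g'g=g''$. We include the relations $1g=g$ and $g1=g$.

Next we form a diagram of *sites* and *arrows*. The sites are $0,\dots,4$, together with $(t,1)$ and $(t,2)$ for $t\in[4]$. We also write $(t,3)$ for the site $t-1$. For each $t\in[4]$ the arrows are

- $g^t_{\alpha\alpha'}:(t,\alpha)\to(t,\alpha')$, for each generator $g$ and $1\le\alpha<\alpha'\le3$;
- two parallel arrows $x_t,x'_t:t-1\to t$;
- $y_t:(t,1)\to t$.

The *triangles* are the triples
$$(g^t_{12},\,g'^t_{23},\,g''^t_{13})\ \text{ for each relation }g'g=g'',\qquad(1^t_{13},x_t,y_t),\qquad(w^t_{13},x'_t,y_t).$$
Each has the shape $(i\to j,\ j\to l,\ i\to l)$, and every arrow lies in a triangle.

The system $\Sigma_z$ has a context $\{a_i,b_i\}$ for each site $i$, and a context $\{a_e,k_e,b_e\}$ for each arrow $e$. We call $k_e$ a *key*. The constraints are:

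- **(C1)** $\{a_i,a_e\}\perp\{b_i,k_e,b_e\}$ and $\{a_j,a_e,k_e\}\perp\{b_j,b_e\}$, for each arrow $e:i\to j$.
- **(C2)** $a_j\perp k_e$ and $b_i\perp k_e$, for each arrow $e:i\to j$.
- **(C3)** $a_i\perp\{k_e,k_{e'},k_{e''}\}$, for each triangle $(e,e',e'')$ starting at $i$.
- **(C4)** $k_{x_t}\perp k_{x'_t}$ for $t\in[4]$, together with $a_0\perp a_4$ and $b_0\perp b_4$.

In the intended solution, $a_i$ and $b_i$ are two random points of a finite set, and $F$ records whether they coincide. A key is a random permutation carrying both points from one site to the next.

In any solution, (C1) and (C2) turn the keys into orthogonal matrices of a common finite size, and (C3) makes these represent $\Gamma$. If $w$ dies, then $x_t$ and $x'_t$ receive the same matrix, and (C4) forces $F$ to be constant.

**Lemma 4 (Soundness).** If $z$ dies, then $\Sigma_z$ has no solution.

**Lemma 5 (Completeness).** If $z$ survives, then $\Sigma_z$ has a good solution.

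Thm. 1 follows by applying Lemma 2 and then Lemma 1 to $\Sigma_z$.

## 6 Conclusions

We showed that redundancy within C-LMP is undecidable (Thm. 2), and that no algorithm comes within a factor $o(\sqrt n)$ of a shortest basis (Thm. 3). Further pruning rules may help in practice, but no computable collection of them can be complete. We leave open the best ratio that an algorithm can guarantee. For bounded c-components, ListCI guarantees $O(n)$.

## References

- Bridson, M. R.; and Wilton, H. 2015. The triviality problem for profinite completions. *Invent. Math.* 202. arXiv:1401.2273.
- Drton, M.; and Richardson, T. S. 2008. Binary models for marginal independence. *J. R. Stat. Soc. B* 70.
- Franquesa Monés, M.; Zhang, J.; and Uhler, C. 2026. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.
- Gács, P.; and Körner, J. 1973. Common information is far less than mutual information. *Problems of Control and Information Theory* 2.
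- Hu, Z.; and Evans, R. J. 2022. Towards standard imsets for maximal ancestral graphs. arXiv:2208.10436.
- Jeong, H.; Ejaz, A.; Tian, J.; and Bareinboim, E. 2025. Testing causal models with hidden variables in polynomial delay via conditional independencies. *AAAI*. arXiv:2409.14593.
- Kang, C.; and Tian, J. 2009. Markov properties for linear causal models with correlated errors. *JMLR* 10.
- Kühne, L.; and Yashfe, G. 2022. On entropic and almost multilinear representability of matroids. arXiv:2206.03465.
- Li, C. T. 2022. Undecidability of network coding, conditional information inequalities, and conditional independence implication. arXiv:2205.11461.
- Li, C. T. 2024. A pair of Bayesian network structures has undecidable conditional independencies. arXiv:2405.07107.
- Mal'cev, A. I. 1940. On isomorphic matrix representations of infinite groups. *Mat. Sbornik* 8.
- Richardson, T. 2003. Markov properties for acyclic directed mixed graphs. *Scand. J. Statist.* 30.
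- Slobodskoi, A. M. 1981. Undecidability of the universal theory of finite groups. *Algebra i Logika* 20.
- Zhang, J.; Shiragur, K.; and Uhler, C. 2024. Membership testing in Markov equivalence classes via independence query oracles. arXiv:2403.05759.

# Appendices

## A Background and Previous Work

### A.1 Background

We use the semi-graphoid axioms and four known results.

**Fact 1** (from the augmentation criterion of Richardson 2003). If $A\perp_d B\mid Z$, then $A$ and $B$ can be enlarged, preserving the d-separation, so that $A\cup B\cup Z$ is ancestral.

**Fact 2** (Richardson 2003; Drton and Richardson 2008). A distribution is Markov for a bidirected graph if and only if every two unlinked sets are independent.

**Fact 3** (Slobodskoi 1981; Bridson and Wilton 2015, Thm. 2.1). There is a finitely presented group whose surviving words form a recursively enumerable set that is not recursive. Its dying words are therefore not recursively enumerable.

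**Fact 4** (Mal'cev 1940). In a finitely generated group of invertible real matrices, every non-identity element survives.

**Schmidt decompositions.** Let $A\perp B$, so that $L^2(A,B)=L^2(A)\otimes L^2(B)$. Every non-zero $F$ in this space has a singular value, or Schmidt, decomposition
$$F=\sum_m\lambda_m\xi_m\eta_m,\qquad\lambda_1\ge\lambda_2\ge\dots>0,$$
with $(\xi_m)$ orthonormal in $L^2(A)$ and $(\eta_m)$ orthonormal in $L^2(B)$. The coefficients are unique, and finitely many equal $\lambda_1$. We call the corresponding terms the *top terms*. Their sum, and the span of their $\xi_m$, are also unique. We call the sequence $\hat A=(\xi_m)_m$ the *relevant part* of $A$.

### A.2 Related Work

Kang and Tian (2009) shorten the ordered local Markov property, mainly under the composition axiom. Hu and Evans (2022) shorten it using only the semi-graphoid axioms. From their study of bidirected graphs, they conjecture that obtaining a minimal list is combinatorially difficult. The graphs $\mathcal G^1$ and $\mathcal G_q$ are maximal ancestral graphs, so Thms. 2 and 3 apply to the class those authors consider. We make no claim about shortest bases of purely bidirected graphs.

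Zhang, Shiragur and Uhler (2024) and Franquesa Monés, Zhang and Uhler (2026) give lower bounds on the number of CI queries needed to test or learn an equivalence class of DAGs. Their problems also require certifying dependencies.

The closest results are the undecidability of CI implication (Li 2022; Kühne and Yashfe 2022) and of implication from two Bayesian networks (Li 2024). In those problems, the premises and the conclusion need not hold in a common graph. In Thm. 2, they are together the local Markov property of one graph.

Several of our ingredients come from earlier work. A shared secret is a common part in the sense of Gács and Körner (1973). Encoding a presentation by triangles on three sites is the Dowling groupoid construction of Kühne and Yashfe, who also use Facts 3 and 4. Passing to relevant parts is analogous to the use of sufficient statistics by Li (2024). Lemma 2 uses ordinary additive secret sharing.

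## B Proofs

### B.1 Section 3 Proofs

**Proof of Prop. 1.** For $T\subseteq D$, let $K_T=Pa(T)\setminus T$. The ACs relative to $X\in D$ are the sets $T\subseteq D$ with last element $X$. The CI of such a set is
$$X\perp W\setminus K_T\mid K_T\cup(T\setminus\{X\}).\tag{1}$$
The CIs for nodes of $W$ form C-LMP for $H$.

We have $\mathcal L\subseteq\mathcal L'$. Indeed, for $T\ne\{X_0\}$, (1) is a factorisation CI of an ordering in $\mathcal O$ that begins with $W,T$. A CI for a node of $W$ is a factorisation CI of an ordering in $\mathcal O$ that begins with its set $S^+$.

Suppose there is no secret, and let a distribution satisfy $\mathcal L$. Its margin on $W$ is Markov for $H$. Contraction, applied to (1) for $\{X_i\}$ and $\{X_i,X_0\}$, gives $X_0\perp W\setminus K_i\mid K_i$. So for each measurable set $E$, the variable $P(X_0\in E\mid W)$ is a function of every $K_i$, and is therefore constant. Thus $X_0\perp W$ holds, and with it all of C-LMP.

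Suppose instead that $F$ is a finite secret. Set $X_0=F$ and make $X_1,\dots,X_r$ constant. The members of $\mathcal L'$ for nodes of $W$ hold. Every other member has the form (1), with either $X$ constant, or $X=X_0$ and some $K_i\subseteq K_T$. These hold too, but $X_0\perp W$ fails. ∎

### B.2 Section 4 Proofs

Write $W^*=\bigcup_pW^p$ and $D^*=\bigcup_pD^p$. Nodes of $D^*$ have no children, so they are colliders whenever they are interior to a path. It follows that
$$T\perp_d W^*\setminus Z\mid Z\qquad\text{if }T\subseteq D^*\text{ and }Pa(T)\setminus T\subseteq Z\subseteq W^*.\tag{2}$$

**Proof of Prop. 2, upper bound.** For $I\subseteq[r]$, put $K_I^p=\bigcup_{i\in I}K_i^p$ and $X_I^p=\{X_i^p:i\in I\}$. Choose $\lceil2\log_2q\rceil$ bipartitions of the plane that separate every two points. Consider the following CIs.

- **(a)** For each bipartition: the $W$-nodes of its two sides are independent, and the $D$-nodes of its two sides are independent given $W^*$.
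- **(b)** For each unlinked pair $U,U'$ in $H$: $\bigcup_pU^p\perp\bigcup_pU'^p$.
- **(c)** For each non-empty $I$: the CI (2) with $T=\bigcup_pX_I^p$ and $Z=\bigcup_pK_I^p$.
- **(d)** For each special line $L$ and each $I$ containing its slope: the CI (2) with
$$T=\bigcup_{p\in L}\big(\{X_0^p\}\cup X_I^p\big),\qquad Z=\bigcup_{p\in L}K_I^p\ \cup\bigcup_{p\notin L}W^p.$$

All are d-separations. For (d), this is because $I$ contains the slope of $L$. There are $rq$ special lines, so the list has $O(q)$ members.

Let a distribution satisfy the list. If two partitions each have mutually independent blocks, so does their common refinement. By (a), the $W^p$ are therefore mutually independent, and the $D^p$ are mutually independent given $W^*$. By (b) and Fact 2, each $W^p$ is Markov for $H$, and $W^*$ is Markov for the disjoint union of the copies.

Fix $p$ and a non-empty $T\subseteq D^p$, and let $Z=Pa(T)\setminus T$. We claim that
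$$T\perp W^*\setminus Z\mid Z.\tag{3}$$
If $X_0^p\notin T$, this follows from (c). Otherwise write $T=\{X_0^p\}\cup X_I^p$, and let $f=E[\varphi(T)\mid W^*]$ for a bounded $\varphi$. It suffices to prove that, for every point $p'$,
$$f\in L^2(Z\cap W^{p'})\otimes L^2(W^*\setminus W^{p'}).\tag{4}$$
Indeed, the projections onto these subspaces act on different factors of $L^2(W^*)=\bigotimes_{p'}L^2(W^{p'})$, and their product is the projection onto $L^2(Z)$. There are three cases.

1. *$p'\ne p$.* If the line through $p,p'$ is not special, (4) is vacuous. If it has slope $i\in[r]$, apply (d) to this line and $I\cup\{i\}$.
2. *$p'=p$ and $I\ne\emptyset$.* Apply (d) to $I$ and a line through $p$ with slope in $I$.
3. *$p'=p$ and $I=\emptyset$.* For each $i\in[r]$, apply (d) to $\{i\}$ and the line through $p$ of slope $i$. Expand $f$ in an orthonormal basis of $L^2(W^*\setminus W^p)$. Each coefficient lies in $L^2(K_i^p)$ for every $i$. Since there is no secret, each coefficient is constant, which gives (4).

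This proves (3). Contraction with $T\perp D^*\setminus D^p\mid W^*$ gives
$$T\perp(W^*\setminus Z)\cup(D^*\setminus D^p)\mid Z.$$
Order $W^*$ first. By weak union and decomposition, the last display implies the C-LMP statement of the AC $T$. The statements for nodes of $W^*$ hold because $W^*$ is Markov. So C-LMP holds, and the list is a basis. ∎

**Proof of Prop. 2, lower bound.** For each point $p$, define a finite distribution $P_p$. Give $W^p$ a Markov distribution with secret $F$, set $X_0^p=F$, and make all other nodes constant. Then $P_p$ violates the d-separation $X_0^p\perp_d W^p\mid W^*\setminus W^p$. It suffices to show that any d-separation $A\perp_d B\mid Z$ is violated by at most two of the $q^2$ distributions $P_p$.

Enlarging $A$ and $B$ preserves violations, so by Fact 1 we may assume that $S=A\cup B\cup Z$ is ancestral. The restriction of the triple to $W^p$ is a d-separation of that copy of $H$, and so holds under $P_p$. Hence $P_p$ can violate the CI only if $X_0^p\in S$.

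Suppose $P_p$ and $P_{p'}$ both violate it, with $p\ne p'$. Then $Pa(X_0^{p'})\subseteq S$. This set cannot meet both $A$ and $B$, because an edge or the collider $X_0^{p'}\in Z$ would then connect them. Say it misses $B$.

The set $Pa(X_0^{p'})$ contains some $K_i^p$. So under $P_p$, the variable $X_0^p$ is a function of $(A\cup Z)\cap W^p$. Adding such a function to the left side or to the conditioning set preserves the restricted CI. The violation therefore forces $X_0^p\in B$, whereas $X_0^{p'}\notin B$.

Thus, if there are at least two violating points, each has its node $X_0^p$ in $A$ or $B$, and no two have it on the same side. There are at most two such points. ∎

**Proof of Thm. 3.** Let $\mathcal G_{z,q}$ be built from the pattern that Thm. 1 assigns to $z$. Consider the words $z$ such that $\ell(\mathcal G_{z,q})<q^2/2$ for some prime $q>r$. This set is recursively enumerable, and by Prop. 2 it contains only dying words. By Fact 3, it omits some dying word $z$.

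For this fixed $z$ and all primes $q>r$, we have $\ell(\mathcal G_{z,q})\ge q^2/2$ and $\beta(\mathcal G_{z,q})=O(q)$, while $n=\Theta(q^2)$. ∎

### B.3 Section 5 Proofs

**Lemma B.1 (Relevant Parts).** Let $F\ne0$ be square-integrable.

1. Suppose $(A,A')\perp(B,B')$, and $F$ is a function both of $(A,B)$ and of $(A',B')$. Then every Schmidt decomposition of $F$ for $(A,B)$ is also one for $(A',B')$. In particular, $\hat A$ is a function of $A'$.
2. Suppose $F$ is a function of mutually independent $Y_1,\dots,Y_k$. Then it is a function of $\hat Y_1,\dots,\hat Y_k$, where $\hat Y_j$ is taken against all the other variables.

*Proof.* For (1), we have $\lambda_m\xi_m=E[F\eta_m\mid A,A']$. Since $F\eta_m$ is a function of $(A',B,B')$, independence makes this expectation a function of $A'$. The argument for $\eta_m$ is symmetric.

For (2), project the $j$-th factor of $\bigotimes_jL^2(Y_j)$ onto the closed span of the entries of $\hat Y_j$. Each of these projections fixes $F$, and hence so does their product. ∎

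**Proof of Lemma 1.** The graph $H$ has a *master* node $\sigma$ for each slot, and a *copy* $\sigma^\pi$ for each constraint $\pi$ containing that slot. All pairs of nodes are adjacent except the following.

- A master $\sigma$ is non-adjacent to the masters and copies of the other slots in $K(\sigma)$.
- For $\pi=(A\perp B)$, the copies $A^\pi$ are non-adjacent to the copies $B^\pi$.

The sets $K_i$ are the sets of masters of each context, and all sets obtained from these by replacing one master with one of its copies.

*A safe solution gives a finite secret.* Give each node the variable of its slot. Every $K_i$ determines $F$. By Fact 2, it remains to show that unlinked non-empty sets $U,U'$ are independent.

If neither contains a master, they lie on opposite sides of one constraint, which holds. Otherwise, say $U$ contains a master from the context $K$. Then the slots of $U'$ form a subset $T\subseteq K$, and every master in $U$ lies in $K\setminus T$. There are two cases.

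1. *$U'$ contains a master, or $U$ contains no copy.* Then all slots of $U$ lie in $K\setminus T$, and independence within $K$ applies.
2. *$U'$ consists of copies, and $U$ contains a copy.* Then, for one constraint $\pi=(A\perp B)$ and up to exchanging its sides, $U'\subseteq A^\pi$ and all copies in $U$ lie in $B^\pi$. So the slots of $U$ lie in $B\cup(K\setminus T)$. Applying safety to the slots of $T$ one at a time gives $T\perp B\cup(K\setminus T)$.

*A secret gives a solution.* Replacing $F$ by the indicator of a suitable event, we may assume it is bounded. The masters of each context are mutually independent and determine $F$. Assign to the slot $\sigma$ the relevant part $\hat\sigma$ of its master. Lemma B.1(2) gives the first two conditions of Def. 4.

The pair $\{\sigma,\sigma^\pi\}$ is unlinked from the other masters of $K(\sigma)$, and either member of the pair determines $F$ together with those masters. By Lemma B.1(1), $\hat\sigma$ is a function of $\sigma^\pi$. Since $A^\pi$ and $B^\pi$ are unlinked, each constraint holds. ∎

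**Proof of Lemma 2.** We replace each two-slot constraint $\sigma\perp\tau$ of $\Sigma$ as follows, using new slots each time. Let $J=K(\sigma)\setminus\{\sigma\}$, and let $J'$ be a duplicate of $J$. Add a context $\{\sigma_1,\sigma_2\}\cup J'$ and the constraint
$$\{\sigma,\sigma_1,\sigma_2\}\perp J\cup J'.\tag{5}$$
Do the same for $\tau$. We call $\sigma_1,\sigma_2,\tau_1,\tau_2$ *shares*. Finally, replace $\sigma\perp\tau$ by
$$\{\sigma_1,\tau_1\}\perp\{\sigma_2,\tau_2\},\qquad\sigma_1\perp\tau_1,\qquad\sigma_2\perp\tau_2.\tag{6}$$

Take a solution of $\Sigma'$. By (6), the four shares are mutually independent. By (5) and Lemma B.1(1), $\hat\sigma$ is a function of $(\sigma_1,\sigma_2)$, and similarly for $\hat\tau$. Hence $\hat\sigma\perp\hat\tau$. Replacing every original variable by its relevant part therefore solves $\Sigma$, by Lemma B.1(2).

Conversely, take a good solution of $\Sigma$. Identify the support of $\sigma$ with a cyclic group. Let $\sigma_1$ be a fresh uniform element, and set $\sigma_2=\sigma-\sigma_1$ and $J'=J$. Do the same for $\tau$.

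Since $\sigma$ is uniform, $\sigma_1$, $\sigma_2$ and the members of $J$ are mutually independent. So the new context meets Def. 4, and (5) holds and is safe. Since $\sigma\perp\tau$, the four shares are mutually independent, so (6) holds.

Safety of (6) requires a share of $\sigma$ to be independent of the tuple formed by the other share of $\sigma$, the set $J'$, and *one* share of $\tau$. This holds because a single share of $\tau$ is independent of $(\sigma_1,\sigma_2,J')$. The shares of $\tau$ are treated symmetrically. The retained constraints remain safe, since the original contexts are unchanged. ∎

**Proof of Lemma 3.** A homomorphism that kills $z$ also kills $v$ and $w$. This proves the first claim.

Let $z$ have image $\bar z\ne1$ in a finite quotient $Q$ of $\Gamma_0$. Let $\Gamma_0$ act on $Q\times\{1,2\}$ by left multiplication, and let $\theta$ exchange $(1,1)$ and $(1,2)$. Then $v$ is a product of two disjoint transpositions, so it has order two in $Q'=\mathrm{Sym}(Q\times\{1,2\})$. Put $c=|Q'|$.

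Given $h$, enlarge its support by fixed points to a set $\Delta$ whose size is a multiple of $c$. On $\Delta$ we can write $h=h_1h_2$, where $h_1,h_2$ are involutions without fixed points. To do so, pair up the transpositions of $h$ and use $(12)(34)=(13)(24)\cdot(14)(23)$. On the remaining points, which are even in number, take $h_1=h_2$.

Let $Q'$ act freely on $\Delta$. Then $v$ acts as an involution without fixed points. All such involutions are conjugate, so we may arrange that $v$ acts as $h_1$, and let $\theta'$ conjugate $h_1$ to $h_2$. Extend the action trivially outside $\Delta$. Then $w$ acts as $h$. ∎

**Proof of Lemma 4.** Suppose there is a solution. We may assume $E[F]=0$. At each site $i$, fix a Schmidt decomposition
$$F=\sum_m\lambda_{i,m}\xi_{i,m}\eta_{i,m}$$
for $(a_i,b_i)$. Let $\xi_i$ and $\eta_i$ be the column vectors formed by the factors of its top terms.

*Step 1: keys give orthogonal matrices.* Fix $e:i\to j$. By (C1) and Lemma B.1(1),

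- $\xi_{i,m}$ is a function of $a_e$, and $\eta_{i,m}$ is a function of $(k_e,b_e)$;
- $\xi_{j,m}$ is a function of $(a_e,k_e)$, and $\eta_{j,m}$ is a function of $b_e$.

By (C2), the sequences $(\eta_{i,m})_m$ and $(\xi_{j,m})_m$ remain orthonormal conditionally on $k_e$. Recall that $a_e,k_e,b_e$ are mutually independent. So for almost every value $\kappa$ of $k_e$, both
$$\sum_m\lambda_{i,m}\,\xi_{i,m}(a_e)\,\eta_{i,m}(\kappa,b_e)\qquad\text{and}\qquad\sum_m\lambda_{j,m}\,\xi_{j,m}(a_e,\kappa)\,\eta_{j,m}(b_e)$$
are Schmidt decompositions of $F(a_e,\kappa,b_e)$.

By uniqueness, they have the same top coefficient and the same number $d$ of top terms. Moreover, $\xi_i$ and $\xi_j(\cdot,\kappa)$ are orthonormal bases of the same space. Thus $U_e=E[\xi_j\xi_i^\top\mid k_e]$ is an orthogonal $d\times d$ matrix with $\xi_j=U_e\xi_i$. The sums of the top terms also agree, so $\xi_i^\top\eta_i=\xi_i^\top U_e^\top\eta_j$. Comparing coefficients of $\xi_i$ gives $\eta_j=U_e\eta_i$. The diagram is connected, so $d$ is the same at all sites.

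*Step 2: triangles commute.* For a triangle $(e,e',e'')$ starting at $i$, put $M=U_{e'}U_e-U_{e''}$. Then $M\xi_i=0$. By (C3), $M$ is independent of $\xi_i$. Since $E[\xi_i\xi_i^\top]$ is the identity,
$$0=E\|M\xi_i\|^2=E\,\mathrm{tr}(M^\top M).$$
Hence $M=0$.

*Step 3: the matrices represent $\Gamma$.* Fix $t$ and omit it from the names of the generator arrows. Define $\rho(g)=U_{1_{13}}^{-1}U_{g_{13}}$. The relations $1g=g$ and $g1=g$ give
$$U_{g_{13}}=U_{1_{23}}U_{g_{12}}=U_{g_{23}}U_{1_{12}}.$$
So for each relation $g'g=g''$,
$$U_{g''_{13}}=U_{g'_{23}}U_{g_{12}}=U_{g'_{13}}U_{1_{12}}^{-1}U_{1_{23}}^{-1}U_{g_{13}}=U_{g'_{13}}U_{1_{13}}^{-1}U_{g_{13}}.$$
That is, $\rho(g'')=\rho(g')\rho(g)$. Almost surely, then, $\rho$ defines a homomorphism $\Gamma\to O(d)$. By Lemma 3, $w$ dies, so Fact 4 shows that $\rho(w)$ is the identity. Hence $U_{w_{13}}=U_{1_{13}}$.

*Step 4: the secret is constant.* The two triangles containing $y_t$ now give $U_{x_t}=U_{x'_t}$. These matrices are independent by (C4), so they are constant. Thus $\xi_4=U\xi_0$ and $\eta_4=U\eta_0$ for a constant orthogonal $U$. By (C4) again, $\xi_0$ and $\eta_0$ are each independent of themselves, and so are constant. But then $\lambda_{0,1}=E[F\xi_{0,1}\eta_{0,1}]$ is a multiple of $E[F]=0$, a contradiction. ∎

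**Proof of Lemma 5.** Take $c$ from Lemma 3, and choose $m\ge2$ with $2^m\ge c+2$. Let $\Omega=(\mathbb F_2^4)^m$, viewed as $m$ blocks of four bits.

*Step 1: a coupling.* Fix $t\in[4]$. Write a block as $(u,\epsilon)$, where $\epsilon$ is its $t$-th bit and $u\in\mathbb F_2^3$ is the rest. A function $\psi:\mathbb F_2^3\to\mathbb F_2$ acts on the block by
$$(u,\epsilon)\mapsto(u,\epsilon+\psi(u)).$$
An $m$-tuple of such functions acts on $\Omega$ blockwise. Let $N_t$ be the group of tuples in which every function has an even number of zeros. Let $N'_t$ be its coset in which every function has an odd number of zeros.

We claim that a uniform $h\in N'_t$ can be coupled with a uniform $(a,b)\in\Omega^2$ so that $h$ fixes both $a$ and $b$. Treat the blocks independently. In one block, draw $\psi$ uniformly from the 128 functions with an odd number of zeros, and choose zeros $u,u'$ as follows.

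- If $\psi$ has exactly one zero, let $u=u'$ be that zero. This case has probability $8/128=1/16$.
- Otherwise, with probability $1/15$, let $u=u'$ be a uniform zero. With the remaining probability, let $(u,u')$ be a uniform ordered pair of distinct zeros.

The law of $(u,u')$ is invariant under all permutations of $\mathbb F_2^3$, and
$$P(u=u')=\tfrac1{16}+\tfrac{15}{16}\cdot\tfrac1{15}=\tfrac18.$$
So $(u,u')$ is uniform. Completing $u$ and $u'$ with independent fair bits proves the claim.

Each $h\in N'_t$ satisfies $h^2=1$, and its number of fixed points is a positive multiple of $2^m$. It therefore moves a multiple of four points. By Lemma 3, applied to $\Omega\setminus\{a,b\}$, some action of $\Gamma$ on $\Omega$ fixes $a$ and $b$ and sends $w$ to $h$.

*Step 2: the variables.* Let $(a_0,b_0)$ be uniform on $\Omega^2$, and let $F=\mathbf 1[a_0=b_0]$. For $t=1,\dots,4$, do the following.

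1. Draw $h_t$ given $(a_{t-1},b_{t-1})$ according to the coupling, and choose an action $\rho_t$ as in Step 1.
2. Draw a fresh uniform $k_{x_t}\in N_t$, and put $k_{x'_t}=k_{x_t}h_t$.
3. Let $(a_t,b_t)$ be the image of $(a_{t-1},b_{t-1})$ under $k_{x_t}$. This pair is again uniform.

Call all of these the *chain variables*. Next, for each $t$, draw fresh independent uniform $\gamma_1,\gamma_2\in\mathrm{Sym}(\Omega)$, and let $\gamma_3$ be the identity. The pair at site $(t,\alpha)$ is the image of $(a_{t-1},b_{t-1})$ under $\gamma_\alpha$. The remaining keys are
$$k_{g^t_{\alpha\alpha'}}=\gamma_{\alpha'}\,\rho_t(g)\,\gamma_\alpha^{-1},\qquad k_{y_t}=k_{x_t}\gamma_1^{-1}.$$
Finally, for $e:i\to j$, set $a_e=a_i$ and $b_e=b_j$.

Every variable is uniform on its support. For $e:i\to j$, the key $k_e$ maps $(a_i,b_i)$ to $(a_j,b_j)$. Hence
$$F=\mathbf 1[a_i=b_i]=\mathbf 1[k_e(a_e)=b_e],$$
and every context determines $F$. Every triangle satisfies $k_{e''}=k_{e'}k_e$. For $(w^t_{13},x'_t,y_t)$, this uses $h_t\rho_t(w)=h_t^2=1$.

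*Step 3: independence within a triangle.* In a triangle $(e,e',e'')$ with index $t$, the three objects $k_e$, $k_{e'}$ and $(a_{t-1},b_{t-1})$ are mutually independent. There are two cases.

- *The triangle comes from a relation.* Then $(k_e,k_{e'})$ is uniform on $\mathrm{Sym}(\Omega)^2$ given the chain variables.
- *The triangle contains $y_t$.* Then $k_e$ is uniform given the chain variables. Also, given $(h_t,a_{t-1},b_{t-1})$, the key $k_{e'}$ is uniform on $N_t$ or on $N'_t$.

The points at the sites of the triangle are images of $a_{t-1}$ and $b_{t-1}$ under permutations determined by $k_e$ and $k_{e'}$. Therefore
$$k_e,\ k_{e'},\ a_{i'},\ b_{j'}\ \text{ are mutually independent for any sites }i',j'\text{ of the triangle.}\tag{7}$$

*Step 4: the constraints.* Every arrow $e:i\to j$ lies in a triangle. By (7), the variables $a_{i'},k_e,b_{j'}$ are mutually independent for all $i',j'\in\{i,j\}$. This gives independence within contexts, and it gives (C2).

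Using $a_j=k_e(a_i)$ and $b_j=k_e(b_i)$, the constraints (C1) and their safety conditions follow from
$$a_i\perp(k_e,b_j),\quad b_j\perp(a_i,k_e),\quad k_e\perp(a_i,b_j),\quad a_i\perp b_i,\quad a_j\perp b_j.$$
All of these have just been shown.

For a triangle on sites $i,j,l$, the constraint (C3) and its safety amount to
$$a_i\perp(k_e,k_{e'},k_{e''},b_i),\quad k_e\perp(a_i,b_j),\quad k_{e'}\perp(a_i,a_j,b_l),\quad k_{e''}\perp(a_i,b_l).$$
These follow from (7), since $a_j=k_e(a_i)$ and $k_{e''}=k_{e'}k_e$.

It remains to check (C4). The variable $h_t$ is uniform on $N'_t$ and independent of $k_{x_t}$. So $k_{x'_t}$ is uniform on $N'_t$ given $k_{x_t}$, and the two keys are independent. Finally, given everything drawn before it, $k_{x_t}$ adds independent fair bits to the $t$-th coordinates of the blocks of $a_{t-1}$, and changes nothing else. After four steps, $a_4$ is uniform given $a_0$. The same holds for $b_4$ given $b_0$.

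The constraints (C2) and (C4) have two slots each, so they need not be safe. The solution is good. ∎

## C Frequently Asked Questions

**Q1. A graph has finitely many d-separations. Why not search through all their subsets?**

**Answer.** The search would have to recognise a basis, which Thm. 2 rules out. In particular, there is no computable bound on the alphabet sizes needed to show that a list is insufficient.

**Q2. Do the results hold for strictly positive distributions, or for fixed alphabets?**

**Answer.** We claim neither. Our counterexamples have zero probabilities and unbounded alphabets. The results concern the setting of Jeong et al., in which one list, chosen from the graph alone, must work for every distribution.

**Q3. Would the difficulty disappear if continuous variables were allowed?**

**Answer.** No. Lemma 4 covers arbitrary variables, because the top singular space of the secret is finite-dimensional whatever their ranges are.
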